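\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Least unpopular branchings in nearly linear time\\ for vertex-weighted digraphs with weak rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Popularity compares the branchings of a directed graph by elections in which each vertex votes, with its own weight, for the incoming edge it prefers.
The unpopularity margin of a branching is the largest amount by which it loses such an election, and a branching of margin zero is called popular.
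For a graph with $n$ vertices and $m$ edges, Natsui and Takazawa showed how to find a popular branching, if there is one, in $O(mn^2)$ time when the preferences are total preorders (weak rankings) and any two weights add up to more than any third.
Iwamasa, Kobayashi, Mahara, and Takazawa recently obtained a polynomial-time algorithm for arbitrary weights and total orders.
In this paper, we allow arbitrary positive integer weights and total preorders, given as sorted lists.
We solve the popular branching problem in $O(n+m)$ time, and we find a branching of minimum unpopularity margin in $O(m+n\log n)$ time.
To our knowledge, the latter problem was not known to be polynomially solvable, and both time bounds are new even for unit weights.
The key is a cost function on the edges for which the minimum cost of an arborescence equals the minimum margin.
It also shows that the minimum margin is at most a quarter of the total weight, which is tight.
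\end{abstract}

\section{Introduction}
\label{SECintro}

A solution to an allocation problem is \emph{popular} if no other solution defeats it in a vote among the agents.
The notion goes back to G\"ardenfors \cite{gardenfors75}, and Abraham et al.\ \cite{abraham07} showed how to find a popular matching efficiently when one side of a bipartite graph has preferences.
Two later developments are relevant here.
Mestre \cite{mestre14} solved the problem for agents with voting weights.
Since popular matchings may fail to exist, McCutchen \cite{mccutchen08} proposed to minimize the \emph{unpopularity margin}, the size of the worst defeat, and proved that this is NP-hard.

Kavitha, Kir\'aly, Matuschke, Schlotter, and Schmidt-Kraepelin \cite{kavitha22} studied these questions for branchings.
Here the agents are the vertices of a directed graph $G=(V_G,E_G)$ with $n$ vertices and $m$ edges.
Each vertex compares two branchings by the incoming edges it receives, and receiving no edge is its worst outcome.
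For unit weights, they found a popular branching in $O(mn^2)$ time under partial order preferences.
They extended this algorithm to minimize the margin under total preorders, and proved that minimizing the margin is NP-hard under partial orders.
Kavitha, Makino, Schlotter, and Yokoi \cite{kmsy25} later solved the unweighted popularity problem for arborescences, and for the intersection of a partition matroid with an arbitrary matroid.
They also showed that, for arborescences in a general rooted digraph, minimizing the margin is NP-hard even under strict rankings.

Vertex weights $w$ were brought into the branching problem by Natsui and Takazawa \cite{nt22}.
Their algorithm decides in $O(mn^2)$ time whether a popular branching exists, provided that the preferences are total preorders and
\begin{align}
\label{EQcondition}
w(s)+w(t)>w(u)\qquad(s,t,u\in V_G).
\end{align}
Their list of future work includes removing \eqref{EQcondition} and treating the unpopularity margin with weights.
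Iwamasa, Kobayashi, Mahara, and Takazawa \cite{ikmt26} recently removed \eqref{EQcondition}, as a consequence of a polynomial-time algorithm for weighted popular common independent sets.
Their theorem is stated for total orders and concerns solutions of margin zero.
Since their model contains matchings, minimizing the margin is NP-hard at that level of generality.

This paper strengthens the theorem of Natsui and Takazawa both in the problem solved and in the running time.
For arbitrary positive integer weights, and for total preorders given as sorted lists, we prove the following.
\begin{itemize}
\item A branching of minimum unpopularity margin can be found in $O(m+n\log n)$ time (Theorems \ref{THMvalid} and \ref{THMtime}).
\item In $O(n+m)$ time, one can find a popular branching or conclude that there is none (Theorem \ref{THMlinear}).
\item Some branching has margin at most $w(V_G)/4$, and the constant is best possible (Theorem \ref{THMquarter}).
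\end{itemize}
To our knowledge, the first result is the first polynomial-time algorithm for the weighted margin problem.
Already for unit weights, the first two results improve the $O(mn^2)$ bounds that \cite{kavitha22} gives for total preorders.
By the hardness results above, the first result extends neither to partial orders nor to general arborescences unless $\mathrm{P}=\mathrm{NP}$.
Moreover, computing the minimum margin in linear time would give a linear-time algorithm for the minimum cost of an arborescence (Proposition \ref{PROPreduction}).

The margin of a given branching is obtained from a min-cost arborescence problem whose costs depend on that branching \cite{kavitha22,nt22}.
Our main step is to construct one cost function, the \emph{penalty}, which depends only on the instance and whose optimal value is the minimum margin.
With unit weights, the minimum margin is the number of roots of a largest branching in an auxiliary graph \cite{kavitha22}.
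With general weights, an edge may cost only a part of the weight of its head, and such partial losses have to be traded against each other.

Several ingredients are adapted from earlier work.
As in \cite{kavitha22,nt22}, we contract certain vertex sets, solve a problem on the contracted graph, and expand the solution.
Our sets are built from the bottom up, in the manner of Edmonds' algorithm \cite{edmonds67}.
The number attached to each set is an analogue of the labels with which Mestre \cite{mestre14} measures promotion paths; see also \cite{ikmt26}.
The fast implementation uses path-based search \cite{gabow00} and Tarjan's method of decomposing path problems along a dominator tree \cite{tarjan81}.

In liquid democracy, the application proposed in \cite{kavitha22}, a branching is an acyclic choice of delegations, and the weights express unequal voting power \cite{nt22}.
Delegations have to be chosen even when no choice is popular.
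Our algorithm then returns one against which the strongest counterproposal has the smallest possible lead.

Section \ref{SECdef} defines the problem.
Section \ref{SECprop} introduces the penalties and proves that they bound the minimum margin from below.
Section \ref{SECalg} gives an algorithm attaining this bound, analyzes its running time, and derives the remaining results.

\section{Definition of the weighted unpopularity margin}
\label{SECdef}

Let $G=(V_G,E_G)$ be a directed graph without loops, and let $w(v)$ be a positive integer for each $v\in V_G$.
Following \cite{kavitha22}, we add a root $r$ and the edges $(r,v)$ for $v\in V_G$, and call the resulting graph $D=(V_G\cup\{r\},E)$.
The branchings of $G$ correspond bijectively to the \emph{$r$-arborescences} of $D$, that is, its spanning out-trees with root $r$.
From now on $n=|V_G|$ and $m=|E|=|E_G|+n$, which does not affect the bounds stated above.

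An edge $(t,v)$ has \emph{tail} $t$ and \emph{head} $v$, and it \emph{enters} a set $X$ if $v\in X$ and $t\notin X$.
For an out-tree $A$, let $A(v)$ be its edge with head $v$, and let $A[X]$ be the set of its edges with both ends in $X$.
Every vertex is regarded as reaching itself, and the minimum of the empty set is $\infty$.

Each $v\in V_G$ has a total preorder $\succsim_v$ on the edges with head $v$, in which $(r,v)$ is strictly worse than every other edge.
We write $\succ_v$ for strict preference and $\sim_v$ for indifference.
The preorder is given as the list of its indifference classes, best first, and $\mathrm{rank}(e)\ge1$ is the position of the class of $e$.
An arithmetic operation on weights counts as one step.

For $X\subseteq V_G$ and out-trees $A,B$ with root $r$ that contain $X$, put
\[
\Delta_X(B,A)=\sum_{v\in X:\,B(v)\succ_vA(v)}w(v)-\sum_{v\in X:\,A(v)\succ_vB(v)}w(v).
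\]
The \emph{unpopularity margin} of an $r$-arborescence $A$ is $\mu(A)=\max_B\Delta_{V_G}(B,A)\ge0$, where $B$ ranges over the $r$-arborescences.
We call $A$ \emph{popular} if $\mu(A)=0$, and we write $\mu^*=\min_A\mu(A)$.

We use two elementary facts.
First, let $A$ be an $r$-arborescence of any digraph, and let $P$ be a simple path starting at $r$.
Replacing $A(v)$ by $P(v)$ for all vertices $v\neq r$ of $P$ gives another $r$-arborescence.
We call this operation \emph{grafting} $P$ onto $A$.

Second, say that $A'$ \emph{improves} $A$ if $A'(v)\succsim_vA(v)$ for all $v$, strictly for some $v$.
Then $\Delta_{V_G}(B,A')\le\Delta_{V_G}(B,A)$ for every $B$.
Hence $\mu^*$ is attained by a \emph{Pareto optimal} $r$-arborescence, one that no $r$-arborescence improves.

\section{Properties of the weighted unpopularity margin}
\label{SECprop}

\subsection{Clusters and penalties}

We construct a laminar family of subsets of $V_G$, called \emph{clusters}.
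Each cluster $X$ has a \emph{leader} $\ell(X)\in X$ and a \emph{reserve} $\sigma(X)\ge0$.
It is \emph{live} if $\sigma(X)>0$ and \emph{dead} otherwise.
Its set $T(X)$ of \emph{tight edges} is defined as follows.
\begin{itemize}
\item If $X$ is live, $T(X)$ consists of the best edges among those with head $\ell(X)$ and tail outside $X$.
\item If $X$ is dead, $T(X)=\{(r,\ell(X))\}$.
\end{itemize}
Informally, the reserve of a live cluster is the net weight that a rival loses inside the cluster by entering it through an edge that is not tight.

For a family $\cS$ of disjoint clusters, let $D(\cS)$ be the following digraph.
Its \emph{nodes} are the members of $\cS$ and the vertices of $D$ not covered by $\cS$, including $r$.
Its edges are the tight edges of the members of $\cS$.
In particular, no edge of $D(\cS)$ enters an uncovered vertex.

Initially, the clusters are the singletons $\{v\}$, with leader $v$ and reserve $w(v)$.
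Let $\cM$ be the family of currently maximal clusters.
We repeat the following step as long as $D(\cM)$ has a strongly connected component $\{X_1,\dots,X_k\}\ne\{r\}$ that no edge enters.
\begin{quote}
Number the clusters so that $\sigma(X_1)$ is smallest, breaking ties arbitrarily.
Create the cluster $X=X_1\cup\dots\cup X_k$ with $\ell(X)=\ell(X_1)$ and
\begin{align}
\label{EQmerge}
\sigma(X)=\max\Bigl\{0,\ \min\bigl\{\sigma(X_1),\ \min_{j\ge2}\sigma(X_j)-w(\ell(X))\bigr\}\Bigr\}.
\end{align}
\end{quote}
We call $X_1,\dots,X_k$ the \emph{children} of $X$, and $X_1$ its \emph{leading child}.
Since $T(X_i)\neq\emptyset$ and no edge enters the component, we have $k\ge2$ and all children are live.

From now on, $\cM$ denotes the final family of maximal clusters, and $J=D(\cM)$.
By the stopping rule, $r$ reaches every node of $J$.

For $u\in V_G$, let $\cP(u)$ be the family of clusters that are maximal among those not containing $u$.
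It is a partition of $V_G\setminus\{u\}$.
For a cluster $X\ni u$, the members of $\cP(u)$ inside $X$ form a partition $\cP(X,u)$ of $X\setminus\{u\}$.
We put $\sigma(r)=0$, and $\sigma(\cN)=\min_{Z\in\cN}\sigma(Z)$ for a family $\cN$.

\begin{lemma}
\label{LEMcluster}
Let $X$ be a cluster with leader $v$.
\begin{enumerate}
\item[(i)] Every cluster $Z\subsetneq X$ is live and satisfies $\sigma(Z)\ge\sigma(X)$, and its tight edges have their tails in $X$. If $v\in Z$, then $\ell(Z)=v$.
\item[(ii)] $\sigma(X)=\max\{0,\min\{w(v),\ \sigma(\cP(X,v))-w(v)\}\}$.
\item[(iii)] If $Z$ is a child of $X$, then every edge with head $\ell(Z)$ and tail outside $X$ is strictly worse than the edges of $T(Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (i) holds for the children of $X$ by construction, and hence in general.
Statement (ii) follows from \eqref{EQmerge} by induction, because $X_1$ is live and $\cP(X,v)=\cP(X_1,v)\cup\{X_2,\dots,X_k\}$.
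An edge as in (iii) enters $Z$, and by (i) it is not in $T(Z)$.
As the preorder is total, it is strictly worse than the edges of $T(Z)$.
\end{proof}

Let $e$ be an edge whose head $u$ is not covered by $\cS$.
Let $\cN_{\cS}(e)$ be the set of nodes of $D(\cS)$, other than $u$, that reach a node containing the tail of some edge $f\succ_ue$.
We abbreviate $D_u=D(\cP(u))$ and $\cN(e)=\cN_{\cP(u)}(e)$.
The \emph{penalty} of $e$ is
\begin{align}
\label{EQpenalty}
p(e)=\max\{0,\ w(u)-\sigma(\cN(e))\},
\end{align}
and $p(F)=\sum_{e\in F}p(e)$ for an edge set $F$.
The idea is that a rival can win the vote of $u$ by paying the reserve of one member of $\cN(e)$.

For example, let $a$ and $b$ have weight $W$, and let $c$ have weight $k<W$.
Suppose that the edges of $G$ are $(b,a)\succ_a(c,a)$, $(a,b)\succ_b(c,b)$, and $(a,c)$.
The maximal clusters are $\{a,b\}$, which is dead, and $\{c\}$.
We have $p(r,a)=p(r,b)=W-k$ and $p(r,c)=k$, and all other penalties vanish.
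Theorem \ref{THMvalid} will give $\mu^*=\min\{k,W-k\}$.

\begin{lemma}
\label{LEMpenalty}
Let $e$ be an edge with head $u$, and let $X$ be a live cluster with leader $u$.
\begin{enumerate}
\item[(i)] $0\le p(f)\le p(e)\le w(u)$ for every $f\succsim_ue$.
\item[(ii)] Suppose that $e$ is strictly worse than the edges of $T(X)$. If $X\in\cM$, then $r\in\cN(e)$. Otherwise, all siblings of $X$ belong to $\cN(e)$.
\item[(iii)] If $e\in T(X)$, then $\cN(e)=\cP(X,u)$ and $p(e)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (i) follows from $\cN(f)\subseteq\cN(e)$.

For (ii), if $X\in\cM$, take a simple path from $r$ to $X$ in $J$.
Otherwise, take a simple path of tight edges from a given sibling to $X$, in the component that formed their parent.
In both cases the last edge is better than $e$, and the rest is a path in $D_u$.

For (iii), the edges better than $e$ have their tails in $X$, so $\cN(e)\subseteq\cP(X,u)$ by Lemma \ref{LEMcluster}(i).
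Conversely, each $Z\in\cP(X,u)$ has a sibling containing $u$, whose leader is $u$.
Applying Lemma \ref{LEMcluster}(iii) and statement (ii) to this sibling gives $Z\in\cN(e)$.
Since $X$ is live, Lemma \ref{LEMcluster}(ii) gives $\sigma(\cN(e))>w(u)$, and so $p(e)=0$.
\end{proof}

\subsection{Settled clusters}

We say recursively that an out-tree $A$ \emph{settles} a cluster $X$ if $X$ is live, $A$ contains an edge of $T(X)$, and $A$ settles every member of $\cP(X,\ell(X))$.
Suppose that an $r$-arborescence $A$ settles $X$.
By induction and Lemma \ref{LEMcluster}(i), $A(\ell(X))$ is the only edge of $A$ entering $X$.
Thus $A[X]$ is an out-tree on $X$ with root $\ell(X)$.
Also, $p(A(x))=0$ for all $x\in X$ by Lemma \ref{LEMpenalty}(iii).

\begin{lemma}
\label{LEMexpand}
For every cluster $X$ and every $u\in X$, there is an out-tree $A_{X,u}$ on $X$ with root $u$ that settles all members of $\cP(X,u)$.
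\end{lemma}
\begin{proof}
This is trivial if $|X|=1$.
Otherwise let $X_i$ be the child containing $u$.
The children are strongly connected by their tight edges, so some of these edges form an out-tree on the children with root $X_i$.
Add $A_{X_i,u}$, and add $A_{X_j,\ell(X_j)}$ for every other child $X_j$.
\end{proof}

The next two lemmas justify the informal description of the reserve.

\begin{lemma}
\label{LEMdefend}
Let $A$ and $B$ be $r$-arborescences.
\begin{enumerate}
\item[(i)] If $A$ settles $X$, then $\Delta_X(B,A)\le0$. If, in addition, some edge of $B\setminus T(X)$ enters $X$, then $\Delta_X(B,A)\le-\sigma(X)$.
\item[(ii)] Let $u\in V_G$, and suppose that all members of $\cN(A(u))$ are clusters settled by $A$. Then $Y=\{u\}\cup\bigcup\cN(A(u))$ satisfies $\Delta_Y(B,A)\le p(A(u))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ and $Y$ be as in (ii), put $\cN=\cN(A(u))$, and assume that (i) holds for the members of $\cN$.
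The set $Y$ contains the tails of all edges better than $A(u)$, and of all tight edges of members of $\cN$.
Let $g$ be any edge of $B$ entering $Y$; at least one exists.
\begin{itemize}
\item If the head of $g$ is $u$, then $A(u)\succsim_ug$. Hence $\Delta_Y(B,A)\le0$, and $\Delta_Y(B,A)\le-w(u)$ if $A(u)\succ_ug$.
\item If the head of $g$ lies in $Z\in\cN$, then $g\notin T(Z)$. Hence $\Delta_Y(B,A)\le w(u)-\sigma(Z)\le w(u)-\sigma(\cN)$.
\end{itemize}
Thus (ii) follows from (i).

We prove (i) by induction on $|X|$.
For $u=\ell(X)$, Lemma \ref{LEMpenalty}(iii) gives $\cN=\cP(X,u)$ and $Y=X$, so the two cases above apply.
By Lemma \ref{LEMcluster}(ii), both $-w(u)$ and $w(u)-\sigma(\cN)$ are at most $-\sigma(X)$.
Finally, in the first case $g\notin T(X)$ implies $A(u)\succ_ug$.
\end{proof}

\begin{lemma}
\label{LEMattack}
If an $r$-arborescence $A$ settles $X$, then there is an out-tree $B_X$ on $X\cup\{r\}$ with root $r$ such that $\Delta_X(B_X,A)\ge-\sigma(X)$.
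\end{lemma}
\begin{proof}
We use induction on $|X|$.
Let $v=\ell(X)$.
If $\sigma(X)=w(v)$, take $B_X=A[X]\cup\{(r,v)\}$.
Otherwise $\sigma(X)=\sigma(Z)-w(v)$ for some $Z\in\cP(X,v)=\cN(A(v))$.
Choose $f\succ_vA(v)$ such that $Z$ reaches the node containing the tail of $f$ in $D_v$, and consider the edge set
\[
B_Z\cup\{f\}\cup\bigcup_{Z'\in\cP(X,v)\setminus\{Z\}}\bigl(T(Z')\cup A[Z']\bigr).
\]
Its edges lie within $X\cup\{r\}$.
In this set, $r$ reaches all of $Z$, then the tail of $f$, then $v$, and then the remaining vertices along $A[X]$.
Let $B_X$ be a spanning out-tree in it.
This tree agrees with $B_Z$ on $Z$ and gives $f$ to $v$, and all other vertices of $X$ are indifferent between $B_X$ and $A$.
Hence $\Delta_X(B_X,A)\ge w(v)-\sigma(Z)=-\sigma(X)$.
\end{proof}

\subsection{A lower bound on the margin}

In this subsection, fix an $r$-arborescence $A$.
Let $\cS$ be the family of clusters that are maximal among those settled by $A$, and let $U$ be the set of vertices of $V_G$ not covered by $\cS$.
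The following lemma links $D(\cS)$, which depends on $A$, to the penalties, which do not.

\begin{lemma}
\label{LEMlink}
Let $u\in U$ and $e=A(u)$.
If $\cN_{\cS}(e)\subseteq\cS$, then $\cN_{\cS}(e)=\cN(e)$ and $\sigma(\cN(e))\le w(u)$.
\end{lemma}
\begin{proof}
Put $\cN=\cN_{\cS}(e)$ and $Y=\{u\}\cup\bigcup\cN$.
The set $Y$ contains the tails of the edges better than $e$, and of the tight edges of the members of $\cN$.

We first show that $\cN\subseteq\cP(u)$.
If not, let $X$ be a minimal cluster that does not contain $u$ and has a child in $\cN$.
Suppose that a child $X'$ of $X$ meets $Y$, and hence meets some $Z\in\cN$.
Then $Z\not\supseteq X$, since the members of $\cN$ are disjoint, and $Z$ is not a proper subset of $X'$, by the minimality of $X$.
So $X'=Z\in\cN$.
As the children of $X$ are strongly connected by tight edges, it follows that all of them belong to $\cN$.
They are then all settled, and no edge of $A$ enters $X$, a contradiction.

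Thus $u$ and the members of $\cN$ are nodes of both $D(\cS)$ and $D_u$.
They have the same entering edges in both graphs, all with tails in $Y$.
This gives $\cN=\cN(e)$.

Now suppose that $\sigma(\cN)>w(u)$.
Let $X$ be the largest live cluster with leader $u$ and $\cP(X,u)\subseteq\cN$; the singleton $\{u\}$ has these properties.
The members of $\cP(X,u)$ are settled, so the edge of $A$ entering $X$ must be $e$.
Since $X$ is not settled, $e$ is strictly worse than the edges of $T(X)$.
As $r\notin\cN$, Lemma \ref{LEMpenalty}(ii) shows that $X$ has a parent $X^+$ and that all siblings of $X$ lie in $\cN$.
Their reserves exceed $w(u)$, and $w(u)\ge\sigma(X)$.
Hence $X$ is the leading child of $X^+$, and $X^+$ is live by \eqref{EQmerge}.
Since $\cP(X^+,u)\subseteq\cN$, this contradicts the choice of $X$.
\end{proof}

\begin{prop}
\label{PROPlower}
If $A$ is Pareto optimal, then $\mu(A)\ge p(A)$.
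\end{prop}
\begin{proof}
Let $u\in U$.
We claim that every uncovered vertex $x\in\cN_{\cS}(A(u))$ is a proper descendant of $u$ in $A$; in particular, $x\ne r$.
Suppose not, so that the path of $A$ from $r$ to $x$ avoids $u$.
Continue it along a path of $D(\cS)$ to the tail of an edge $f\succ_uA(u)$, using edges of $A$ inside the settled clusters.
The resulting walk avoids $u$, and each of its edges is equivalent to the edge of $A$ with the same head.
Shorten the walk to a simple path, append $f$, and graft this path onto $A$.
The result improves $A$, a contradiction.

Let $U_0=\{u\in U:\cN_{\cS}(A(u))\subseteq\cS\}$.
For each $u\in U$ we choose a node $Z_u\in\cN_{\cS}(A(u))$.
If $u\in U_0$, Lemma \ref{LEMlink} lets us choose a cluster with $\sigma(Z_u)=w(u)-p(A(u))$.
If $u\notin U_0$, we choose a vertex of $U$, which by the claim is a proper descendant of $u$.
In both cases, let $f_u\succ_uA(u)$ be an edge whose tail lies in a node reachable from $Z_u$ in $D(\cS)$.
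Put $\cS_0=\{Z_u:u\in U_0\}$ and, with $B_Z$ as in Lemma \ref{LEMattack},
\[
F=\{f_u:u\in U\}\ \cup\bigcup_{Z\in\cS_0}B_Z\ \cup\bigcup_{Z\in\cS\setminus\cS_0}\bigl(T(Z)\cup A[Z]\bigr).
\]

Call a node of $D(\cS)$ \emph{reached} if $r$ reaches all its vertices in $F$.
The members of $\cS_0$ are reached, and so is every out-neighbor in $D(\cS)$ of a reached node.
Hence $u\in U$ is reached whenever $Z_u$ is.
By induction on the number of descendants in $A$, all vertices of $U$ are reached.
Following $A$ backwards shows that every member of $\cS$ is reachable in $D(\cS)$ from $U\cup\{r\}$, so it is reached as well.

Therefore $F$ contains an $r$-arborescence $B$.
Necessarily $B(u)=f_u$ for $u\in U$, and $B$ agrees with $B_Z$ on each $Z\in\cS_0$.
All other vertices are indifferent between $A$ and $B$.
We obtain
\[
\Delta_{V_G}(B,A)\ge w(U)-\sum_{u\in U_0}\sigma(Z_u)\ge\sum_{u\in U}p(A(u))=p(A).\qedhere
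\]
\end{proof}

\section{Minimum margin branching algorithm}
\label{SECalg}

Let $D'$ be obtained from $D$ by contracting each member of $\cM$ to a node and deleting the edges inside it.
We identify the edges of $D'$ with the corresponding edges of $D$, so that $J$ is a subgraph of $D'$.
Put $q(e)=0$ if $e$ is a tight edge of a live member of $\cM$, and $q(e)=\mathrm{rank}(e)$ otherwise.
The sum of $q$ over an arborescence is at most $m$.
Hence Line 3 of Algorithm \ref{ALG} minimizes $p$, and $q$ only breaks ties.

\begin{algorithm}[ht]
\caption{Minimum margin branching}
\label{ALG}
\begin{algorithmic}[1]
\STATE construct the clusters and the graph $D'$
\STATE compute the penalties $p(e)$
\STATE find an $r$-arborescence $A'$ of $D'$ of minimum cost with respect to $(m+1)p+q$
\FOR{each $X\in\cM$}
\STATE let $u_X\in X$ be the head of $A'(X)$, and construct $A_{X,u_X}$ by Lemma \ref{LEMexpand}
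\ENDFOR
\RETURN $A^*=A'\cup\bigcup_{X\in\cM}A_{X,u_X}$
\end{algorithmic}
\end{algorithm}

\subsection{Validity}

Let $A'$ be any $r$-arborescence of $D'$.
Lines 4--6 turn it into an $r$-arborescence of $D$, which we call its \emph{expansion}.
A cluster $X\in\cM$ is \emph{regular} if it is live and $A'(X)\in T(X)$, and \emph{irregular} otherwise.
We call $A'$ \emph{consistent} if the following holds.
\begin{quote}
If $X$ is irregular and $e=A'(X)$ satisfies $p(e)<w(u_X)$, then every member of $\cN(e)\cap\cM$ is regular.
\end{quote}
Note that $p(e)<w(u_X)$ means that $\cN(e)$ contains neither $r$ nor a dead cluster.

\begin{lemma}
\label{LEMconsistent}
The arborescence $A'$ found in Line 3 is consistent.
\end{lemma}
\begin{proof}
Let $X$ and $e$ be as in the definition, and put $u=u_X$ and $\cN'=\cN(e)\cap\cM$.
The members of $\cN'$ are live, so their tight edges have cost zero.
Every in-neighbor in $J$ of a member of $\cN'$ belongs to $\cN'\cup\{X\}$.

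We first show that each $Z\in\cN'$ is a descendant of $X$ in $A'$.
Take a path of $D_u$ from $Z$ to the node containing the tail of some $f\succ_ue$.
By Lemma \ref{LEMcluster}(i) this path never enters $X$, so it is a path of $J$ within $\cN'$.
If $Z$ is not a descendant of $X$, we can prefix the path of $A'$ from $r$ to $Z$, shorten the walk to a simple path, append $f$, and graft the result onto $A'$.
Every node other than $X$ keeps its edge or receives one of cost zero.
Moreover, $p(f)\le p(e)$ and $q(f)\le\mathrm{rank}(f)<\mathrm{rank}(e)=q(e)$.
This contradicts the optimality of $A'$.

Hence the path of $A'$ from $r$ to $X$ avoids $\cN'$.
Let $Z\in\cN'$.
A simple path of $J$ from $r$ to $Z$, traced backwards, stays in $\cN'$ until it meets $X$.
Append its part from $X$ to $Z$ to the path of $A'$ from $r$ to $X$, and graft the result onto $A'$.
All new edges have cost zero.
If $Z$ were irregular, then $q(A'(Z))\ge1$ and the cost would decrease.
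So $Z$ is regular.
\end{proof}

\begin{lemma}
\label{LEMupper}
If $A'$ is consistent, then its expansion $A^*$ satisfies $\mu(A^*)\le p(A')$.
\end{lemma}
\begin{proof}
Partition $V_G$ into the regular clusters and, for each irregular $X$, the vertex $u_X$ and the members of $\cP(X,u_X)$.
Apart from the vertices $u_X$, all parts are clusters settled by $A^*$.

For an irregular $X$ with $e=A'(X)$, put $Y_X=\{u_X\}\cup\bigcup\cN(e)$ if $p(e)<w(u_X)$, and $Y_X=\{u_X\}$ otherwise.
By consistency, $Y_X$ is a union of parts inside $X$ and regular clusters.
For every $r$-arborescence $B$ we have
\begin{align}
\label{EQlocal}
\Delta_{Y_X}(B,A^*)\le p(A'(X)),
\end{align}
by Lemma \ref{LEMdefend}(ii) in the first case and trivially in the second.

For distinct irregular clusters $X$ and $X'$, the set $Y_X\cap Y_{X'}$ is a union of regular clusters, and it contains the tails of their tight edges.
So no edge of $A^*$ enters it, and it must be empty.
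The vertices outside all sets $Y_X$ are partitioned into settled clusters, each of which contributes at most zero by Lemma \ref{LEMdefend}(i).
Summing \eqref{EQlocal} gives $\Delta_{V_G}(B,A^*)\le p(A')$.
\end{proof}

\begin{theorem}
\label{THMvalid}
For arbitrary positive integer weights and total preorders, Algorithm \ref{ALG} returns an $r$-arborescence of minimum unpopularity margin.
Moreover, $\mu^*$ equals the minimum penalty of an $r$-arborescence, both in $D$ and in $D'$.
\end{theorem}
\begin{proof}
Let $p^*$ be the minimum penalty of an $r$-arborescence of $D$.
Every $r$-arborescence of $D$ contains one of $D'$, and $p\ge0$, so $p(A')\le p^*$.
Let $A$ be Pareto optimal with $\mu(A)=\mu^*$.
Lemmas \ref{LEMconsistent} and \ref{LEMupper} and Proposition \ref{PROPlower} give
\[
\mu^*\le\mu(A^*)\le p(A')\le p^*\le p(A)\le\mu(A)=\mu^*.\qedhere
\]
\end{proof}

\subsection{Running time}

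\begin{lemma}
\label{LEMbuild}
Line 1 and Lines 4--6 can be carried out in $O(m)$ time.
\end{lemma}
\begin{proof}
We run a path-based search \cite{gabow00} backwards along tight edges.
A vertex is marked \emph{finished} once its node is known to be reachable from $r$ in the current graph $D(\cM)$.
Such a node is never merged again.
Initially only $r$ is finished.

We keep a stack of groups $\Gamma_1,\dots,\Gamma_h$, each with a list of its unscanned tight edges.
Each group is a strongly connected set of nodes of $D(\cM)$.
Every scanned edge of $\Gamma_i$ has its tail in $\Gamma_i$ or $\Gamma_{i+1}$, and for $i<h$ at least one has its tail in $\Gamma_{i+1}$.
When the stack is empty, we push an unvisited singleton, or stop if there is none.
If the top group has an unscanned edge, we scan it and consider its tail $t$.
\begin{itemize}
\item If $t$ is finished, mark all vertices on the stack as finished and empty the stack.
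\item If $t$ is unvisited, push $\{t\}$ as a new group.
\item Otherwise, unite the top two groups repeatedly until $t$ lies in the top group.
\end{itemize}
If the top group has no unscanned edge, it is a strongly connected component that no edge enters.
We merge it into a cluster $X$, which becomes the top group with list $T(X)$.
All these operations preserve the stated properties.

Number the vertices in the order of their first visits.
Every group then occupies an interval, so membership in the top group is tested in constant time.
To find $T(X)$ for a live $X$, we advance a pointer in the list of $\ell(X)$ to the first class having a tail outside $X$.
By Lemma \ref{LEMcluster}(iii), each class is examined only once.
There are $O(n)$ clusters and $O(n)$ unions of groups, so the total time is $O(m)$.

The recursion of Lemma \ref{LEMexpand} performs one graph search on the children of each cluster, and the sets of tight edges involved are disjoint.
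The child containing the prescribed root is the leading child, except for the clusters containing some $u_X$.
These are found by walking up once from $\{u_X\}$.
\end{proof}

Evaluating \eqref{EQpenalty} directly would require a search in a different graph $D_u$ for each $u$.
We show that a single graph suffices.
For an edge $f=(t,u)$ of $G$, let $\gamma(f)$ be the minimum reserve of a node other than $u$ that reaches the node containing $t$ in $D_u$.
Then
\begin{align}
\label{EQgamma}
\sigma(\cN(e))=\min\{\gamma(f):f\succ_ue\},
\end{align}
so the penalties are obtained from $\gamma$ by one pass through each preference list.

For $x\in V_G$, let $L_x$ be the largest cluster with leader $x$.
Let $H$ be the spanning subgraph of $D$ with edge set $\bigcup_xT(L_x)$.
For every cluster $X$, it has the following properties.
\begin{enumerate}
\item[(H1)] Every edge of $H$ entering $X$ has head $\ell(X)$.
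\item[(H2)] The leader $\ell(X)$ reaches every vertex of $X$ by a path of $H$ inside $X$.
\end{enumerate}
Indeed, Lemma \ref{LEMcluster}(i) gives $L_x\subsetneq X$ for $x\in X\setminus\{\ell(X)\}$, and (H1) follows.
Each $Z\in\cP(X,\ell(X))$ equals $L_{\ell(Z)}$, so by induction $A_{X,\ell(X)}$ lies in $H$, which gives (H2).
Since $H$ also contains the edges of $J$, the root reaches every vertex in $H$.

A vertex $v$ is a \emph{dominator} of $t$ if every path from $r$ to $t$ in $H$ contains $v$.
The dominators of $t$ are its ancestors, including $t$ itself, in a tree with root $r$ called the dominator tree.
By (H1), $\ell(X)$ is a dominator of every vertex of $X$.
For a dominator $v$ of $t$, let $R(v,t)$ be the set of vertices that reach $t$ in $H-v$, with $R(t,t)=\emptyset$.
This set contains no dominator of $v$, and in particular it does not contain $r$.
Put
\[
\pi(v,t)=\min\{\sigma(L_x):x\in R(v,t)\}.
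\]

\begin{lemma}
\label{LEMgamma}
Let $f=(t,u)\in E_G$, and let $d$ be the nearest common ancestor of $t$ and $u$ in the dominator tree.
If no cluster contains both $u$ and $d$, then $\gamma(f)=0$.
Otherwise, let $X$ be the smallest such cluster and $v=\ell(X)$.
Then
\[
\gamma(f)=
\begin{cases}
\pi(v,t)&(X=\{u\}),\\
\min\{\sigma(X_1),\pi(v,t)\}&(X\text{ has leading child }X_1).
\end{cases}
\]
\end{lemma}
\begin{proof}
We begin with two observations.
First, a cluster $Z\ni u$ contains $d$ if and only if $\ell(Z)$ is a dominator of $t$.
Necessity follows from (H1).
Conversely, if $\ell(Z)$ is a dominator of $t$, then it is a dominator of $d$.
A simple path from $r$ to $u$ then visits $d$ no earlier than $\ell(Z)$, and by (H1) it stays in $Z$ from $\ell(Z)$ on.

Second, call a vertex \emph{special} if it is the leader of a cluster containing $u$.
If $x$ is not special, then $L_x$ lies in a member of $\cP(u)$.
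Each edge of $T(L_x)$ is then an edge of $D_u$ or lies inside a node of $D_u$.
Hence a path of $H$ with no special vertex after the first gives a walk in $D_u$.

If no cluster contains $u$ and $d$, some path from $r$ to $t$ avoids the leader of the maximal cluster containing $u$.
By (H1) it avoids that whole cluster, and hence all special vertices.
So $\gamma(f)=\sigma(r)=0$.

Now suppose that $X$ exists, and put $R=R(v,t)$.
We claim that every node $Z$ of $D_u$ reaching the node of $t$ either lies inside $X$ or equals $L_x$ for some $x\in R$.
Consider a node $Z$ that is disjoint from $X$ and meets $R$.
By (H2), $\ell(Z)\in R$.
If $Z\ne L_{\ell(Z)}$, then $L_{\ell(Z)}$ contains $u$, and by laminarity it contains $X$.
This would make $\ell(Z)\in R$ a dominator of $v$, which is impossible.
So $Z=L_{\ell(Z)}$, and its tight edges belong to $H$ and have their tails in $R\cup\{v\}$.
The in-neighbors of a node inside $X$ lie inside $X$.
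Since $t\in R\cup\{v\}$, the claim follows by backward induction along a path.

If $X\ne\{u\}$, every cluster properly contained in $X$ has reserve at least $\sigma(X_1)$.
The claim therefore shows that $\gamma(f)$ is at least the stated value.

For the reverse inequality, first let $x\in R\setminus X$.
A path from $x$ to $t$ in $H-v$ avoids $X$ by (H1), and it contains no dominator of $v$.
So none of its vertices is special, and $\gamma(f)\le\sigma(L_x)$ by Lemma \ref{LEMcluster}(i).
This settles the case $X=\{u\}$.

Otherwise, let $X_2$ be the child of $X$ containing $u$.
By the minimality of $X$, the vertex $\ell(X_2)$ is not a dominator of $t$.
Hence $X_2\ne X_1$, so that $X_1\in\cP(u)$, and some simple path from $r$ to $t$ avoids $X_2$.
This path contains $v$.
No vertex after $v$ on it is special, because every special vertex lies in $X_2$ or is a dominator of $v$.
Thus $\gamma(f)\le\sigma(X_1)$.
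Finally, for $x\in R\cap X$ we have $L_x\subsetneq X$, and so $\sigma(L_x)\ge\sigma(X_1)\ge\gamma(f)$.
\end{proof}

We use the following standard tools, where $\alpha$ is the inverse Ackermann function.
The dominator tree can be computed in $O(m\alpha(m,n))$ time \cite{lt79}.
Nearest common ancestors in a forest can be found in constant time after linear preprocessing \cite{ht84}.
Finally, consider a forest on $n$ vertices that grows by \emph{links}, each of which gives a label to a root and makes it a child of another root.
An \emph{evaluation} of $t$ returns the root of its tree and the minimum label on the path from $t$ to that root, the root excluded.
Any $O(m)$ links and evaluations take $O(m\alpha(m,n))$ time \cite{lt79,tarjan79}.

\begin{lemma}
\label{LEMcompute}
All penalties can be computed in $O(m\alpha(m,n))$ time.
\end{lemma}
\begin{proof}
In Lemma \ref{LEMgamma}, both $d$ and $X$ are nearest common ancestors, the latter in the forest of clusters.
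By \eqref{EQgamma}, it remains to compute $\pi(v,t)$ for $O(m)$ pairs known in advance.

If $a$ is a dominator of $z$ and $z$ is a dominator of $t$, then
\begin{align}
\label{EQsplit}
R(a,t)=R(a,z)\cup R(z,t).
\end{align}
To see this, we may assume that the three vertices are distinct.
A path to $t$ avoiding $a$ either meets $z$ or avoids it, which gives one inclusion.
For the other, $z$ reaches $t$ avoiding $a$, and every path to $t$ avoiding $z$ also avoids $a$, since $a\notin R(z,t)$.

Put $\varphi(x)=\pi(a,x)$, where $a$ is the parent of $x$ in the dominator tree.
By \eqref{EQsplit}, $\pi(v,t)$ is the minimum of $\varphi$ on the tree path from $t$ to $v$, with $v$ excluded.

Fix a vertex $a$, and define a digraph $H_a$ on its children in the dominator tree as follows.
Let $x$ be a child, and let $(t,x)$ be an edge of $H$ with $t\ne a$.
Then $a$ is a dominator of $t$, so some child $z$ of $a$ is a dominator of $t$.
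We put the edge $(z,x)$ into $H_a$.
Let $\beta(x)$ be the minimum of $\sigma(L_x)$ and of the values $\pi(z,t)$ over all these edges $(t,x)$.
We claim that
\begin{align}
\label{EQphi}
\varphi(x)=\min\{\beta(z):z\text{ reaches }x\text{ in }H_a\}.
\end{align}
For each such edge we have $R(a,x)\supseteq R(a,t)=R(a,z)\cup R(z,t)$.
This gives $\varphi(x)\le\beta(x)$ and $\varphi(x)\le\varphi(z)$, and hence one inequality.
For the other, take a path from a vertex $y$ to $x$ in $H-a$.
We show by induction on its length that $\sigma(L_y)$ is at least the right-hand side of \eqref{EQphi}.
This is clear for length zero.
Otherwise let $(t,x)$ be the last edge, and let $z$ be as above.
If the part from $y$ to $t$ avoids $z$, then $\sigma(L_y)\ge\pi(z,t)\ge\beta(x)$.
If not, the induction hypothesis applies to the shorter path from $y$ to $z$.

We process the vertices $a$ of the dominator tree in postorder.
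When $a$ is processed, the subtrees of its children have already been linked, with labels $\varphi$.
One evaluation per edge $(t,x)$ therefore gives $H_a$ and $\beta$.
We compute \eqref{EQphi} in linear time by going through the strongly connected components of $H_a$ in topological order.
We then link the children to $a$, and answer each query $\pi(a,t)$ by one evaluation.
The graphs $H_a$ have total size $O(m)$, and there are $O(m)$ evaluations.
\end{proof}

\begin{theorem}
\label{THMtime}
For arbitrary positive integer weights and total preorders given as sorted lists, a branching of minimum unpopularity margin and its margin can be computed in $O(m+n\log n)$ time.
\end{theorem}
\begin{proof}
A min-cost arborescence can be found in $O(m+n\log n)$ time \cite{ggst86}, and $m\alpha(m,n)=O(m+n\log n)$.
Now apply Theorem \ref{THMvalid} and Lemmas \ref{LEMbuild} and \ref{LEMcompute}.
\end{proof}

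To decide whether $\mu^*=0$, we need neither dominators nor a min-cost arborescence.
Let $J^\circ$ be obtained from $J$ by deleting the tight edges of the dead clusters.
Its sources are $r$ and the dead clusters, and every node is reachable from a source.

\begin{theorem}
\label{THMlinear}
For arbitrary positive integer weights and total preorders given as sorted lists, one can find a popular branching, or decide that none exists, in $O(n+m)$ time.
\end{theorem}
\begin{proof}
We determine the edges of $D'$ of penalty zero.
Call $u$ a \emph{candidate} of a dead cluster $X$ if $u$ is the leader of a child of $X$ and all other children have reserve at least $w(u)$.
The candidates are found in $O(n)$ time.

Let $e$ be an edge of $D'$ with $p(e)=0$ and head $u\in X\in\cM$.
Let $Z$ be the largest live cluster with leader $u$.
If $Z=X$, then $e\in T(X)$ by Lemma \ref{LEMpenalty}(ii).
Otherwise, by Lemmas \ref{LEMcluster}(iii) and \ref{LEMpenalty}(ii), all siblings of $Z$ have reserve at least $w(u)$.
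If the parent of $Z$ were live, its leading child would be a sibling $Z_1$ of $Z$, and \eqref{EQmerge} would give
\[
\sigma(Z_1)\le w(\ell(Z_1))<\sigma(Z)\le w(u),
\]
a contradiction.
So the parent is dead and equals $X$, and $u$ is a candidate.
Consequently, the edges of penalty zero entering a live $X\in\cM$ are exactly its tight edges, and those entering a dead cluster have candidates as heads.

Let $u$ be a candidate of $X$.
By Lemma \ref{LEMcluster}(ii), applied to the child containing $u$, we have $\sigma(\cP(X,u))\ge w(u)$.
Hence an edge $f=(t,u)$ of $G$ satisfies $\gamma(f)\ge w(u)$ if and only if every node other than $X$ that reaches the node of $t$ in $J^\circ$ has reserve at least $w(u)$.
For each node of $J^\circ$, we compute two nodes of smallest reserve that reach it, or the only one if there is just one.
This takes $O(m)$ time, using the strongly connected components in topological order.
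The condition on $f$ can then be tested in constant time.
By \eqref{EQgamma}, we obtain all edges of $D'$ of penalty zero in $O(m)$ time.

If these edges contain no $r$-arborescence of $D'$, then $\mu^*>0$ by Theorem \ref{THMvalid}.
Otherwise a graph search finds one.
It is consistent, because all live members of $\cM$ are regular.
Its expansion is popular by Lemma \ref{LEMupper}, and Lemma \ref{LEMbuild} bounds the remaining time.
\end{proof}

\subsection{Two consequences}

\begin{theorem}
\label{THMquarter}
For arbitrary positive integer weights and total preorders, $\mu^*\le w(V_G)/4$.
Equality holds for some instance with unit weights whenever $4$ divides $n$.
\end{theorem}
\begin{proof}
Let $E_0$ be the set of edges of $D$ of penalty zero.
It contains the tight edges of all live clusters, so every cluster is strongly connected by edges of $E_0$ inside it.
For a dead cluster $X$, let $\hat X$ be the union of the nodes of $J^\circ$ that are reachable from $X$ and from no other source.
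The sets $\hat X$ are disjoint, and no edge of $J^\circ$ enters them.

For each dead $X$ we construct edge sets $F_1$ and $F_2$ with $p(F_1)+p(F_2)\le w(\hat X)/2$, such that $X$ is reachable from $r$ in $E_0\cup F_1$, and from some vertex outside $\hat X$ in $E_0\cup F_2$.
Let $S$ be the set of vertices that reach $X$ by edges of $E_0$ inside $\hat X$.
It is a union of members of $\cM$, and no edge of $J^\circ$ enters it.
Let $x$ be a lightest vertex of $S$, and put $F_1=\{(r,x)\}$, so that $p(F_1)\le w(x)$.
If $w(\hat X)\ge4w(x)$, take $F_2=F_1$.

Otherwise $|S|\le3$.
Let $C\subseteq X$ be a minimal cluster with $|C|\ge2$, and let $u$ be a lightest vertex of $C$.
By laminarity, every cluster inside $S$ with at least two vertices contains $C$.
So the members of $\cP(u)$ inside $S$ are singletons.
Let $e=(t,u)$ be a best edge among those with head $u$ and tail outside $S$.
Then $\cN(e)$ consists of singletons in $S$, and $p(e)\le w(u)-w(x)$.
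\begin{itemize}
\item If $t\notin\hat X$, take $F_2=\{e\}$. Then $p(F_1)+p(F_2)\le w(u)\le w(C)/2$.
\item If $t\in\hat X$, then $p(e)>0$ because $t\notin S$. Hence $w(u)>w(x)$ and $x\notin C$. Thus $4w(x)>w(\hat X)\ge2w(u)+w(x)+w(t)$, which gives $w(t)<w(x)$. Take $F_2=\{(r,t),e\}$. Then $p(F_1)+p(F_2)\le w(u)+w(t)\le w(\hat X)/2$.
\end{itemize}

By the definition of $\hat X$, the cluster $X$ is reachable in $E_0\cup F_2$ from a source $g(X)\ne X$ of $J^\circ$.
The cycles of the map $g$ are disjoint and have length at least two.
So we can color the dead clusters with two colors in such a way that each cycle has both colors.
Add to $E_0$ the sets $F_1$ of the clusters of one color and the sets $F_2$ of those of the other.
Then $r$ reaches every dead cluster, and hence every vertex.
The two ways of assigning the roles to the colors have total penalty at most $w(V_G)/2$.
One of them therefore contains an $r$-arborescence of penalty at most $w(V_G)/4$, and Theorem \ref{THMvalid} applies.

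Kavitha et al.\ \cite{kavitha22} give an instance on four vertices, with unit weights and strict rankings, that has no popular branching.
The minimum margin is additive over disjoint unions, so $n/4$ copies of this instance attain the bound.
\end{proof}

Finally, the min-cost arborescence problem solved in Line 3 can be an arbitrary one.

\begin{prop}
\label{PROPreduction}
Computing the minimum cost of an arborescence in a rooted digraph with integer costs reduces in linear time to computing $\mu^*$ for a weighted instance with strict rankings.
\end{prop}
\begin{proof}
Let $Q$ be a digraph with root $r$ and costs $c$.
We may assume that $Q$ has an $r$-arborescence, no loops, and no edge entering $r$.
After shifting the costs at each vertex and duplicating edges, we may also assume that $c\ge0$ and that each vertex $x\ne r$ has two entering edges of cost zero.
Let $W$ exceed the sum of all costs.

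For each edge $e$ of $Q$, create a vertex $u_e$ of weight $W+c(e)$.
For each $x\ne r$, join the vertices $u_e$ with $e$ entering $x$ into a directed cycle $C_x$ of first choices.
For $e=(x',x)$, let the second choice $\bar e$ of $u_e$ be an edge from a vertex of $C_{x'}$ if $x'\neq r$, and $(r,u_e)$ if $x'=r$.
Each $C_x$ contains two vertices of weight $W$, so it is a dead cluster and $p(\bar e)=c(e)$.
Every other edge of $D'$ is some $(r,u_e)$ with $x'\ne r$.
Its penalty is $w(u_e)\ge W$, because $C_{x'}\in\cN((r,u_e))$.
Thus $D'$ is $Q$ together with edges that no optimal arborescence uses.
By Theorem \ref{THMvalid}, $\mu^*$ is the minimum cost in $Q$.
\end{proof}

\section{Conclusion}

For total preorders and arbitrary positive integer weights, we have expressed the minimum unpopularity margin of a branching as the optimal value of one min-cost arborescence problem.
This gives an $O(m+n\log n)$-time algorithm for minimizing the margin, a linear-time algorithm for the popular branching problem, and the tight bound $w(V_G)/4$.

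Our arguments do not cover partial orders, because Lemmas \ref{LEMcluster}(iii) and \ref{LEMdefend} use the totality of the preferences.
Minimizing the margin is NP-hard in that setting \cite{kavitha22}, but we do not know whether the existence of a popular branching can still be decided in nearly linear time.

\end{document}
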